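\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\ones}{\mathbf{1}}

\begin{document}

\title{Optimal Adaptation for Every Concave Utility in Stochastic Renewal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller processes tasks one after another. It sees the options for the current task and picks one, which fixes the task duration and a vector of $n$ rewards. The goal is a large concave utility of the reward per unit time, while the task distribution is unknown and changes at unknown times. A recent algorithm of Neely comes within $\epsilon$ of optimality on every i.i.d.\ block of $\Theta(1/\epsilon^2)$ tasks. That guarantee needs bounded subgradients, concerns a ratio of expectations, and has constants polynomial in $n$. This paper removes all three restrictions. For every continuous, concave, nondecreasing utility, we achieve a gap of $O(\omega(\sqrt{\ln(2n)/m}))$ on every i.i.d.\ block of at least $m$ tasks, where $\omega$ is the modulus of continuity of the utility in the square roots of the rates. The bound holds for the shortfall of the realized utility, and a converse shows that its dependence on $m$ is optimal for each individual utility. In particular, adaptation time $O(1/\epsilon^2)$ is possible if and only if the utility is Lipschitz in the square roots of the rates. For $\alpha$-fair utilities the optimal adaptation time is $\Theta(\epsilon^{-2})$ when $\alpha\leq 1/2$ and $\Theta(\epsilon^{-1/(1-\alpha)})$ when $1/2<\alpha<1$. For max-min fairness it is $\Theta(\epsilon^{-2}\ln n)$.
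\end{abstract}

\section{Introduction}

Let $n$ be a positive integer, and consider a controller that works through tasks $k\in\{1,2,3,\ldots\}$ with no idle time between them. When task $k$ begins, a random matrix $M[k]$ with $n+1$ columns and finitely many rows is revealed. Each row describes one way to process the task. Without seeing later matrices, the controller selects a row
$$X[k]=(T[k],R[k]),$$
where $T[k]>0$ is the duration of the task and $R[k]\in\mathbb{R}^n$ is its reward vector. Rewards per unit time are judged by a continuous, concave, and entrywise nondecreasing utility function $\psi$. This is the model of Neely \cite{neely-utility}. We ask how quickly the controller can adapt to a new task distribution, and how the answer depends on $\psi$.

\subsection{Example task matrix}

Let $n=1$ and $\psi(\theta)=\sqrt{\theta}$. Fix a known number $z\in(0,1)$ and let
$$M[k]=\left[\begin{array}{cc} 1/2 & b[k]/2\\ 1 & (b[k]+z)/2\end{array}\right],$$
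where $b[k]$ is Bernoulli with an unknown mean $p$. The second row extends the task and earns reward at rate $z$ during the extension. It is the better row exactly when $p<z$.

The slope of $\psi$ is unbounded near $0$, so the problem appears to get harder as $p$ and $z$ get small. However, small rates are also measured more accurately. After $m$ tasks the uncertainty in $p$ is about $\sqrt{p/m}$, while the slope of $\psi$ at $p$ is about $1/\sqrt{p}$. The product does not depend on $p$. This suggests that $\psi$ should be examined as a function of $\sqrt{\theta}$.

\subsection{Time average reward}

A \emph{block} is a finite set of consecutive tasks. For a block $I$ write $X_I=(T_I,R_I)=\sum_{k\in I}X[k]$, so that $R_I/T_I$ is the reward per unit time. Suppose the matrices are i.i.d.\ over $I$, and let $\psi^*$ be the optimal utility for their distribution (Section \ref{sec:stochastic} has the formal definitions). We use two measures of performance:
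\begin{equation}\label{eq:gaps}
\overline{G}_I=\psi^*-\psi\left(\frac{\expect{R_I}}{\expect{T_I}}\right),\qquad
G_I=\left[\psi^*-\psi\left(\frac{R_I}{T_I}\right)\right]^+ .
\end{equation}
The first is the gap studied in \cite{neely-utility}. The second is the shortfall on the sample path that actually occurs. A bound on $\expect{G_I}$ implies one on $\overline{G}_I$; see \eqref{eq:compare}.

The \emph{optimal adaptation time} $m^*(\epsilon)$ is the least integer $W$ for which some algorithm ensures $\overline{G}_I\leq\epsilon$ on every i.i.d.\ block of at least $W$ tasks. The algorithm knows neither the distribution nor where the block starts, and the tasks before the block are arbitrary.

\subsection{Optimal adaptation under the block i.i.d.\ model}

The main theorem of \cite{neely-utility} states that $m^*(\epsilon)=O(1/\epsilon^2)$ when $\psi$ has bounded subgradients. When rates can be zero, this assumption excludes every $\alpha$-fair utility with $\alpha>0$.

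Scale the rates to lie in $[0,1]^n$, and let $\kappa$ be the ratio of the longest to the shortest possible duration. Define the \emph{square root modulus}
\begin{equation}\label{eq:omega}
\omega(\delta)=\max\left\{|\psi(\theta)-\psi(\theta')| \,:\, \theta,\theta'\in[0,1]^n,\ \max_i\left|\sqrt{\theta_i}-\sqrt{\theta_i'}\right|\leq\delta\right\}.
\end{equation}
For any positive integer $W$ and any $q\geq 2+\ln n$, we give an algorithm for which
\begin{equation}\label{eq:intro-main}
\left(\expect{G_I^q}\right)^{1/q}\leq C\kappa^2\,\omega\left(\sqrt{q/W}\right)
\end{equation}
on every i.i.d.\ block of at least $W$ tasks (Theorem \ref{thm:block}). The same bound holds for $\overline{G}_I$. The constant $C$ is universal, there is no logarithmic factor in $W$, and nothing is assumed about subgradients. Bounded subgradients give $\omega(\delta)=O(\delta)$, so \eqref{eq:intro-main} contains the guarantee of \cite{neely-utility} and strengthens it to a sample path guarantee.

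Theorem \ref{thm:converse} is a converse for $\kappa>1$. Together the two theorems show that, for \emph{each} utility, the best worst-case value of $\expect{G_I}$ on blocks of $m$ tasks equals $\omega(1/\sqrt{m})$ up to factors that depend only on $n$ and $\kappa$. They also show that $m^*(\epsilon)=O(1/\epsilon^2)$ if and only if $\omega(\delta)=O(\delta)$. Table \ref{table} lists some consequences. Its last two rows satisfy the assumptions of \cite{neely-utility}, so the improvement is not confined to new utilities.

\begin{table}[htbp]
\centering
\caption{Adaptation times for small $\epsilon$ and fixed $\kappa>1$. The dimension $n$ is fixed except in the last row.}
\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Utility $\psi(\theta)$ & Theorem 2 of \cite{neely-utility} & $m^*(\epsilon)$ (Corollary \ref{cor})\\ \hline
$\sum_i\theta_i^{1-\alpha}/(1-\alpha)$, $0<\alpha\leq 1/2$ & does not apply & $\Theta(\epsilon^{-2})$\\
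$\sum_i\theta_i^{1-\alpha}/(1-\alpha)$, $1/2<\alpha<1$ & does not apply & $\Theta(\epsilon^{-1/(1-\alpha)})$\\
$\sum_i\ln(1+\beta\theta_i)$, $\beta\geq4$ & $\mathrm{poly}(\beta)\,\epsilon^{-2}$ & $\Theta(\beta\epsilon^{-2})$\\
$\min_i\theta_i$, $n\geq 4$ & $\mathrm{poly}(n)\,\epsilon^{-2}$ & $\Theta(\epsilon^{-2}\ln n)$\\ \hline
\end{tabular}
\end{table}

These rates do not follow from a gap bound of the form (Lipschitz constant)$/\sqrt{m}$. Such a bound gives $\beta^2\epsilon^{-2}$ in the third row. For $\alpha$-fair utilities, shifting the argument by $\rho$ produces a Lipschitz constant $O(\rho^{-\alpha})$ and an error $O(\rho^{1-\alpha})$, which leads only to $\epsilon^{-2/(1-\alpha)}$.

\subsection{Prior work}

Neely formulates renewal optimization in \cite{neely-tac}. For a single reward, \cite{neely-jmlr} shows that the optimal convergence time from a known starting task is $\Theta(1/\epsilon^2)$. The example above and Lemma \ref{lem:twopoint} adapt the two-distribution converse of that work. An algorithm with $O(1/\epsilon^2)$ adaptation time for one reward under time average constraints is in \cite{neely-adaptive}. The closest work to the current paper is its extension to concave utilities in \cite{neely-utility}, which to our knowledge is the best previous result for this problem. Those two algorithms are driven by virtual queues and need far less computation than ours.

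For fixed time slots and a known starting time, Agrawal and Devanur \cite{agrawal-devanur} obtain a gap of order $\sqrt{\ln(n)/m}$ for concave objectives that are Lipschitz in the maximum norm. A converse with a $\ln n$ factor, for online packing, is in \cite{awy}. Sinha et al.\ \cite{sinha} treat $\alpha$-fair allocation with fixed slots and adversarial inputs. Their upper bound also changes form at $\alpha=1/2$, but it compares against a constant fraction of the optimum. Yang, Kumar, and Kroer \cite{yang} obtain faster rates for generalized-mean welfare in item allocation. None of these models has controlled task durations.

Several ideas used below come from elsewhere. Solving the offline problem on the tasks seen so far, using the solution on the newest task, and analyzing the decisions in reverse order is the method of Kesselheim, Radke, T\"onnis, and V\"ocking \cite{krtv} for online packing. Restarting a stationary algorithm when a performance test fails is used by Wei and Luo \cite{wei-luo} for additive regret, and tests over all recent blocks go back to Page \cite{page}. The principle that a Hellinger modulus of continuity determines a minimax rate is due to Donoho and Liu \cite{donoho-liu}, and \eqref{eq:omega} is a modulus of this kind. Lemma \ref{lem:queue} is an exponential drift argument in the style of Hajek \cite{hajek}. The main new tool is Lemma \ref{lem:key}, a martingale inequality for non-Lipschitz concave functions of ratios that holds on all blocks at once with no logarithmic loss in the horizon.

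\subsection{Notation}

Inequalities between vectors are entrywise, $\ones$ is the all-ones vector, $e_i$ is the $i$th unit vector, and $[y]^+=\max\{y,0\}$. For a random variable $Z$ we write $\norm{Z}_p=(\expect{|Z|^p})^{1/p}$. A maximum $\max_J$ ranges over all blocks $J$ within the tasks under consideration. It includes the empty block, which contributes the value $0$. Throughout, $q$ is a fixed real number and
$$q\geq2+\ln n,\qquad \delta_N=\sqrt{q/N}\quad\forall N\in\{1,2,3,\ldots\}.$$

\section{Preliminaries}

\subsection{A virtual queue inequality}

The next bound is proportional to the total variance. This will allow a union bound over infinitely many sequences whose variances are summable.

\begin{lem}\label{lem:queue}
Let $\mathcal{F}_0\subseteq\cdots\subseteq\mathcal{F}_N$ be a filtration. For $k\in\{1,\ldots,N\}$ let $\xi[k]$ be bounded and $\mathcal{F}_k$-measurable, let $\sigma[k]$ be bounded and $\mathcal{F}_{k-1}$-measurable, and suppose
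$$\xi[k]\leq1,\qquad \expect{\xi[k]\mid\mathcal{F}_{k-1}}=0,\qquad \expect{\xi[k]^2\mid\mathcal{F}_{k-1}}\leq\sigma[k].$$
Then $Y=\max_J\sum_{k\in J}(\xi[k]-\sigma[k])$ satisfies
$$P[Y\geq z]\leq 2e^{-z}\sum_{k=1}^N\expect{\sigma[k]}\quad\forall z\geq2.$$
\end{lem}

\begin{IEEEproof}
Define $Q[0]=0$ and $Q[k]=[Q[k-1]+\xi[k]-\sigma[k]]^+$. Then $Y=\max_kQ[k]$. Let $\phi(y)=e^y-1-y$. This function is nonnegative and $\phi(0)=0$, so $\phi([y]^+)\leq\phi(y)$. Since $e^y\leq1+y+y^2$ for $y\leq1$, we have $\expect{e^{\xi[k]-\sigma[k]}\mid\mathcal{F}_{k-1}}\leq1$. Hence
$$\expect{\phi(Q[k])\mid\mathcal{F}_{k-1}}\leq e^{Q[k-1]}-1-Q[k-1]+\sigma[k]=\phi(Q[k-1])+\sigma[k].$$
Stop at the first $k$ with $Q[k]\geq z$, or at $N$ if there is none. This gives $\phi(z)P[Y\geq z]\leq\sum_k\expect{\sigma[k]}$. Finally, $\phi(z)\geq e^z/2$ for $z\geq2$.
\end{IEEEproof}

\subsection{From tails to moments}

\begin{lem}\label{lem:moment}
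Let $A>0$. If a random variable $Z\geq0$ satisfies $P[Z>A(q+z)]\leq11nqe^{-z}$ for all $z\geq2$, then $\norm{Z}_{2q}\leq5Aq$.
\end{lem}

\begin{IEEEproof}
We have $11nq\leq11qe^{q-2}\leq e^{2q}$. Taking $z=2q+y$ gives $P[Z/A>3q+y]\leq e^{-y}$ for all $y\geq0$. An exponential random variable of mean $1$ has $L^{2q}$ norm at most $2q$.
\end{IEEEproof}

\section{Problem formulation}

\subsection{Boundedness assumptions}

Assume every row $(t,r)$ of every matrix has $t\in[t_{min},t_{max}]$ and $r/t\in[\theta_{min},\theta_{max}]$, for known constants $t_{max}\geq t_{min}>0$ and a known box with nonempty interior. Such bounds follow from the assumptions of \cite{neely-utility}. Let $\kappa=t_{max}/t_{min}$. Divide each row by $t_{max}$ and then replace $r_i$ with $(r_i-\theta_{i,min}t)/(\theta_{i,max}-\theta_{i,min})$. This changes all time averages by the same increasing affine map. We can therefore assume that the permitted rows are those with
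\begin{equation}\label{eq:rows}
1/\kappa\leq t\leq1,\qquad 0\leq r\leq t\ones .
\end{equation}

\subsection{Utility function}

Let $\psi:[0,1]^n\rightarrow\mathbb{R}$ be continuous, concave, and entrywise nondecreasing. Without loss of generality, $\psi$ is not constant and $\psi(0)=0$. Extend $\psi$ to $[0,\infty)^n$ by replacing each argument $\theta_i$ with $\min\{\theta_i,1\}$. The extension is concave and nondecreasing, it has the same modulus \eqref{eq:omega}, and it takes values in $[0,\omega(1)]$. At each $\theta$ with positive entries it has a subgradient in the concave sense, meaning a vector $\lambda$ with $\psi(u)\leq\psi(\theta)+\lambda^{\top}(u-\theta)$ for all $u\geq0$.

\begin{lem}\label{lem:modulus}
Fix $\delta>0$. Then
\begin{equation}\label{eq:subadd}
\omega(d)\leq(1+d/\delta)\,\omega(\delta)\quad\forall d\geq0 .
\end{equation}
Further, if $\theta\geq\delta^2\ones$ and $\lambda$ is a subgradient at $\theta$, then
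\begin{equation}\label{eq:slope}
\lambda\geq0,\qquad\sum_{i=1}^n\lambda_i\sqrt{\theta_i}\leq\omega(\delta)/\delta .
\end{equation}
\end{lem}

\begin{IEEEproof}
For \eqref{eq:subadd}, cut a segment of length $d$ in square root coordinates into $\lceil d/\delta\rceil$ equal parts. For \eqref{eq:slope}, first note that $\lambda_i\geq\psi(\theta+e_i)-\psi(\theta)\geq0$. Let $\theta_i'=(\sqrt{\theta_i}-\delta)^2$. Then $\theta_i-\theta_i'\geq\delta\sqrt{\theta_i}$, and $\lambda^{\top}(\theta-\theta')\leq\psi(\theta)-\psi(\theta')\leq\omega(\delta)$.
\end{IEEEproof}

\subsection{Stochastic model}\label{sec:stochastic}

Decisions may be randomized by a uniform random variable $U[k]$. The history $H[k]$ consists of $M[j]$ and $U[j]$ for $j<k$, and $U[k]$ is independent of $(H[k],M[k])$. We call $I$ an \emph{i.i.d.\ block with distribution $\mu$} if, for each $k\in I$, the matrix $M[k]$ has distribution $\mu$ and is independent of $H[k]$. Outside $I$ only \eqref{eq:rows} is assumed.

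Let $\Gamma$ be the set of expected rows obtainable by drawing one matrix from $\mu$ and applying a randomized selection rule. This is the set-valued expectation of the convex hull of the rows. These hulls are compact, convex, and uniformly bounded, so $\Gamma$ is compact and convex \cite{aumann}. The set of rates $\mathcal{R}=\{r/t:(t,r)\in\Gamma\}$ is then also compact and convex. As in \cite{neely-utility}, the optimal utility is
$$\psi^*=\max_{\theta\in\mathcal{R}}\psi(\theta).$$

For $t>0$ and $r\geq0$ define the \emph{surplus}
$$F(t,r)=t\,[\psi(r/t)-\psi^*],$$
and let $F(0)=0$. The function $F$ is the perspective of a concave function, so it is concave and positively homogeneous. Hence
\begin{equation}\label{eq:super}
F(x+x')\geq F(x)+F(x').
\end{equation}
If $|I|=m$, then $m/\kappa\leq T_I\leq m$. Jensen's inequality gives
\begin{equation}\label{eq:compare}
G_I=\frac{[-F(X_I)]^+}{T_I},\qquad
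\overline{G}_I=\frac{-F(\expect{X_I})}{\expect{T_I}}\leq\frac{\expect{[-F(X_I)]^+}}{\expect{T_I}}\leq\kappa\,\expect{G_I}.
\end{equation}
Also $\overline{G}_I\geq0$, because $\expect{X_I}/m\in\Gamma$.

\section{Algorithm}

\subsection{Plans and hindsight utility}

A \emph{plan} for a nonempty block $J$ assigns to each $k\in J$ a probability vector on the rows of $M[k]$. The \emph{total} $(t,r)$ of the plan is the sum over $k\in J$ of the resulting mean rows. Define the \emph{hindsight utility}
$$V(J)=\max\{\psi(r/t):(t,r)\mbox{ is the total of a plan for }J\}.$$
The optimal plans are those with $t\psi(r/t)-tV(J)\geq0$, so they form a compact convex set. The \emph{canonical plan} is the unique optimal plan of least Euclidean norm. It is a measurable function of the matrices by the measurable maximum theorem. By uniqueness, permuting the tasks of $J$ permutes the probability vectors of the canonical plan in the same way.

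\subsection{Epoch algorithm}

The parameters are $q$ and a positive integer $W$. Define the threshold
\begin{equation}\label{eq:B}
B=10^4\,\kappa W\omega(\delta_W).
\end{equation}
Tasks are grouped into \emph{epochs}, the first of which starts at task $1$. If the current epoch started at task $s$, then task $k$ is handled as follows.
\begin{itemize}
\item Step 1 (selection): Observe $M[k]$ and compute the canonical plan for $\{s,\ldots,k\}$. Use $U[k]$ to draw $X[k]$ from the probability vector that this plan assigns to task $k$.
\item Step 2 (test): For each $j\in\{s,\ldots,k\}$, set $J=\{j,\ldots,k\}$ and check whether
\begin{equation}\label{eq:test}
T_J\left[V(J)-\psi(R_J/T_J)\right]\leq B .
\end{equation}
\item Step 3 (restart): If some check fails, or if $k-s+1=W$, start a new epoch at task $k+1$.
\end{itemize}

\subsection{Discussion of the steps}

Step 1 uses no gradients, so an infinite slope does it no harm. Step 2 compares realized utility with hindsight utility. If the distribution changes in the middle of an epoch, then Step 1 works with a mixture of old and new data. We never have to analyze that mixture: as long as the epoch continues, \eqref{eq:test} itself certifies good performance. It remains to show that an epoch that starts after the change is unlikely to be cut short.

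Each value $V(J)$ is a concave maximization over a polytope, after the usual linear fractional change of variables \cite{boyd}. The algorithm stores up to $W$ matrices and solves $O(W)$ convex programs per task. We have made no attempt to reduce this work or the numerical constants.

\subsection{Key inequalities}

The first inequality compares the surplus of realized rows with the surplus of their conditional means. The conditional means are random and can range over many orders of magnitude.

\begin{lem}\label{lem:key}
Let $X[1],\ldots,X[N]$ be random vectors that satisfy \eqref{eq:rows} and are adapted to a filtration $\{\mathcal{F}_k\}_{k=0}^N$. Let $x[k]=(t[k],r[k])=\expect{X[k]\mid\mathcal{F}_{k-1}}$, and define
$$Z=\max_J\left[\sum_{k\in J}F(x[k])-F(X_J)\right].$$
Then $\norm{Z}_{2q}\leq400N\omega(\delta_N)$.
\end{lem}

\begin{IEEEproof}
Write $\delta=\delta_N$, so $N\delta=q/\delta$. If $\delta\geq1$, the result follows from $|F(t,r)|\leq t\omega(1)$. Assume $\delta<1$, and scale $\psi$ so that $\omega(\delta)=\delta$. By \eqref{eq:subadd} we have $\omega(d)\leq\delta+d$ and $0\leq\psi\leq2$.

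\emph{Part 1: A likely event.} Fix $z\geq2$. Consider the following sequences, where $i\in\{1,\ldots,n\}$ and $j,l$ are integers.
\begin{itemize}
\item[(i)] For each sign, $\xi[k]=\pm\delta(t[k]-T[k])$ and $\sigma[k]=\delta^2$.
\item[(ii)] For $j\geq1$, $\xi[k]=2^{j-1}\delta(r_i[k]-R_i[k])/\sqrt{r_i[k]}$ and $\sigma[k]=4^{j-1}\delta^2$ when $r_i[k]>4^j\delta^2$. Both are $0$ otherwise.
\item[(iii)] For $j>l\geq0$, $\xi[k]=2^{l-j}(r_i[k]-R_i[k])$ and $\sigma[k]=4^{l-j}r_i[k]$ when $r_i[k]\leq4^j\delta^2$. Both are $0$ otherwise.
\end{itemize}
Since $R_i[k]\in[0,1]$, its conditional variance is at most $r_i[k]$. In (ii) we have $\xi[k]\leq r_i[k]/2$. Thus every sequence meets the conditions of Lemma \ref{lem:queue}. The sum $\sum_k\sigma[k]$ equals $q$ in (i) and is at most $4^{j-1}q$ in (ii). In (iii), fix $i,l,k$ and sum $\sigma[k]$ over all $j$. The nonzero terms form a geometric series with ratio $1/4$ and first term at most $4^l\delta^2$. So the sum over both $j$ and $k$ is at most $(4/3)4^lq$.

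Let $\mathcal{E}$ be the event that the quantity $Y$ of Lemma \ref{lem:queue} is at most $z$ for both sequences in (i), at most $z+2j$ for every sequence in (ii), and at most $z+2l$ for every sequence in (iii). The union bound gives
\begin{equation}\label{eq:event}
P[\mathcal{E}^c]\leq2qe^{-z}\left[2+\frac{n}{4}\sum_{j\geq1}\left(\frac{4}{e^2}\right)^j+\frac{4n}{3}\sum_{l\geq0}\left(\frac{4}{e^2}\right)^l\right]\leq11nqe^{-z}.
\end{equation}
For the rest of the proof, fix a sample path in $\mathcal{E}$ and a nonempty block $J$.

\emph{Part 2: Linearization.} Let $\theta=R_J/T_J+\delta^2\ones$ and $s_i=\sqrt{\theta_i}\geq\delta$. Let $\lambda$ be a subgradient at $\theta$. By \eqref{eq:slope} we have $\lambda\geq0$ and $\sum_i\lambda_is_i\leq1$. Let $a=\psi(\theta)-\lambda^{\top}\theta-\psi^*$. The subgradient inequality at $u=0$ shows that $\psi(\theta)-\lambda^{\top}\theta\in[0,2]$, so $|a|\leq2$. We have
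\begin{align}
F(t,r)&\leq at+\lambda^{\top}r\quad\forall t>0,\ r\geq0,\label{eq:tangent1}\\
F(X_J)&\geq T_J[\psi(\theta)-\delta-\psi^*]\geq aT_J+\lambda^{\top}R_J-N\delta,\label{eq:tangent2}
\end{align}
where \eqref{eq:tangent2} uses the fact that adding $\delta^2$ moves a square root by at most $\delta$.

Below, $i$ ranges only over indices with $\lambda_i>0$. Define integers $j_i,l_i$ and the number $u_i=2^{j_i}\delta$ by
$$2\leq\lambda_iu_i<4,\qquad 2^{l_i}\leq\frac{u_i}{2s_i}<2^{l_i+1}.$$
From $\lambda_is_i\leq1$ we get $l_i\geq0$, and from $s_i\geq\delta$ we get $j_i>l_i$. Also $2^{-l_i}\leq4s_i/u_i\leq2\lambda_is_i$, so $\sum_i2^{-j_i}\leq\sum_i2^{-l_i}\leq2$. The inequality $w2^{-w}\leq1$ with $w=y-\log_2n$ gives $y2^{-y}\leq2^{-y}\log_2n+1/n$ for all real $y$. Since $2\log_2n+1\leq3q$, we obtain
\begin{equation}\label{eq:entropy}
\sum_i2^{-j_i}(z+2j_i)\leq2z+6q,\qquad\sum_i2^{-l_i}(z+2l_i)\leq2z+6q .
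\end{equation}

Let $J_i=\{k\in J:r_i[k]>u_i^2\}$. For $k\in J$, form $\tilde{r}[k]$ from $r[k]$ by setting to zero each entry $i$ for which $k\in J_i$. Using $\omega(d)\leq\delta+d$ and $t[k]\leq1$ gives
$$F(x[k])\leq F(t[k],\tilde{r}[k])+\delta+\sum_{i:k\in J_i}\sqrt{r_i[k]}.$$
Apply \eqref{eq:tangent1} to the first term on the right, sum over $k\in J$, and subtract \eqref{eq:tangent2}:
\begin{equation}\label{eq:split}
\sum_{k\in J}F(x[k])-F(X_J)\leq2N\delta+2\left|\sum_{k\in J}(t[k]-T[k])\right|+\sum_i(A_i+A_i'),
\end{equation}
where
$$A_i=\sum_{k\in J_i}\left(\sqrt{r_i[k]}-\lambda_iR_i[k]\right),\qquad A_i'=\lambda_i\sum_{k\in J\setminus J_i}(r_i[k]-R_i[k]).$$

\emph{Part 3: Bounding the terms.} By (i), the absolute value in \eqref{eq:split} is at most $N\delta+z/\delta$.

For $k\in J_i$ we have $\lambda_i\geq2/u_i\geq2/\sqrt{r_i[k]}$, and so
$$\sqrt{r_i[k]}-\lambda_iR_i[k]\leq\frac{2(r_i[k]-R_i[k])}{\sqrt{r_i[k]}}-\sqrt{r_i[k]}\leq\frac{2(r_i[k]-R_i[k])}{\sqrt{r_i[k]}}-u_i .$$
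The last expression equals $(4/u_i)(\xi[k]-\sigma[k])$ for sequence (ii) with $j=j_i$. Therefore
\begin{equation}\label{eq:large}
A_i\leq(4/\delta)2^{-j_i}(z+2j_i).
\end{equation}

Let $\eta=2^{l_i-j_i}$, so $\eta\leq\delta/(2s_i)\leq1/2$. Let $\rho$ and $\rho'$ be the sums of $r_i[k]$ and $R_i[k]$, respectively, over $k\in J\setminus J_i$. Sequence (iii) with $(j,l)=(j_i,l_i)$ gives $\eta(\rho-\rho')-\eta^2\rho\leq z+2l_i$. Equivalently,
$$(1-\eta)(\rho-\rho')\leq\eta\rho'+(z+2l_i)/\eta .$$
We have $\rho'\leq T_Js_i^2\leq Ns_i^2$ and $\lambda_i/\eta\leq(4/\delta)2^{-l_i}$. Therefore
\begin{equation}\label{eq:small}
A_i'\leq2\lambda_i\eta\rho'+2\lambda_i(z+2l_i)/\eta\leq\lambda_is_iN\delta+(8/\delta)2^{-l_i}(z+2l_i).
\end{equation}
By \eqref{eq:entropy}, \eqref{eq:large}, and \eqref{eq:small}, the right side of \eqref{eq:split} is at most
$$5N\delta+\frac{2z}{\delta}+\frac{12(2z+6q)}{\delta}\leq\frac{77(q+z)}{\delta}.$$
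This holds for every $J$ on the event $\mathcal{E}$. By \eqref{eq:event} and Lemma \ref{lem:moment}, $\norm{Z}_{2q}\leq385q/\delta=385N\delta$.
\end{IEEEproof}

The second inequality shows that hindsight utility is close to $\psi^*$ on all blocks at once.

\begin{lem}\label{lem:hindsight}
Let $M[1],\ldots,M[N]$ be i.i.d.\ with distribution $\mu$. Then
$$D=\max_J\,|J|\cdot|V(J)-\psi^*|\qquad\mbox{satisfies}\qquad\norm{D}_{2q}\leq500\,\kappa N\omega(\delta_N).$$
\end{lem}

\begin{IEEEproof}
Write $\delta=\delta_N$. The case $\delta\geq1$ follows from $|V(J)-\psi^*|\leq\omega(1)$. Assume $\delta<1$, and scale $\psi$ so that $\omega(\delta)=\delta$.

For the lower deviation, fix a selection rule whose rate attains $\psi^*$. Let $X^*[k]$ be its mean row given $M[k]$. These vectors are i.i.d., their mean has surplus $0$, and $X_J^*$ is the total of a plan for $J$. With $Z$ defined by Lemma \ref{lem:key} for this sequence, we have $T_J^*(\psi^*-V(J))\leq-F(X_J^*)\leq Z$. Since $T_J^*\geq|J|/\kappa$ and $Z\geq0$,
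\begin{equation}\label{eq:V-lower}
|J|(\psi^*-V(J))\leq\kappa Z .
\end{equation}

For the upper deviation, let $\theta^{\circ}$ maximize $\psi(\theta+\delta^2\ones)$ over $\theta\in\mathcal{R}$. This concave function is finite on a neighborhood of the convex set $\mathcal{R}$. By the first-order optimality condition \cite[Theorem 27.4]{rockafellar}, there is a subgradient $\lambda$ of $\psi$ at $\theta^{\circ}+\delta^2\ones$ such that $\lambda^{\top}(\theta-\theta^{\circ})\leq0$ for all $\theta\in\mathcal{R}$. Define
$$h[k]=\max\{\lambda^{\top}(r-t\theta^{\circ}):(t,r)\mbox{ is a row of }M[k]\}.$$
These variables are i.i.d., and $\expect{h[k]}=\max_{(t,r)\in\Gamma}\lambda^{\top}(r-t\theta^{\circ})=0$.

Let $(T^{\circ},R^{\circ})$ be the row of $M[k]$ picked by a rule with rate $\theta^{\circ}$. Then $h[k]\geq\lambda^{\top}(R^{\circ}-T^{\circ}\theta^{\circ})$. Both sides have mean zero, so they are equal with probability $1$. Since $\expect{(R_i^{\circ})^2}\leq\expect{R_i^{\circ}}\leq\theta_i^{\circ}$, inequality \eqref{eq:slope} gives
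$$\norm{h[k]}_2\leq\sum_i\lambda_i\left(\sqrt{\theta_i^{\circ}}+\theta_i^{\circ}\right)\leq2,\qquad h[k]\leq\sum_i\lambda_i\leq1/\delta .$$
Let $Z'=\max_J\sum_{k\in J}h[k]$. Lemma \ref{lem:queue} with $\xi[k]=\delta h[k]$ and $\sigma[k]=4\delta^2$ gives $P[Z'>(4q+z)/\delta]\leq8qe^{-z}$ for $z\geq2$. By Lemma \ref{lem:moment}, $\norm{Z'}_{2q}\leq20N\delta$. If $(t,r)$ is the total of an optimal plan for $J$, then $t\geq|J|/\kappa$ and
\begin{equation}\label{eq:V-upper}
V(J)\leq\psi(r/t+\delta^2\ones)\leq\psi(\theta^{\circ}+\delta^2\ones)+\frac{\lambda^{\top}(r-t\theta^{\circ})}{t}\leq\psi^*+\delta+\frac{\kappa Z'}{|J|}.
\end{equation}
By \eqref{eq:V-lower} and \eqref{eq:V-upper}, $D\leq\kappa Z+N\delta+\kappa Z'$. The $L^{2q}$ norm of this sum is at most $421\kappa N\delta$.
\end{IEEEproof}

\section{Performance analysis}

We first show that the test rarely fails in an epoch that sees only one distribution.

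\begin{thm}\label{thm:epoch}
Let $\{1,\ldots,W\}$ be an i.i.d.\ block. Suppose Step 1 is used on all of these tasks with $s=1$ and no restarts. Define
$$S=\max_JT_J\left[V(J)-\psi(R_J/T_J)\right].$$
Then $\norm{S}_{2q}\leq2400\,\kappa W\omega(\delta_W)$, and hence $P[S>B]\leq4^{-2q}$.
\end{thm}

\begin{IEEEproof}
Let $x[k]=(t[k],r[k])$ be $1/k$ times the total of the canonical plan for $\{1,\ldots,k\}$, and let $V_k=V(\{1,\ldots,k\})$. Then
\begin{equation}\label{eq:plan-surplus}
F(x[k])=t[k](V_k-\psi^*)\geq-|V_k-\psi^*|.
\end{equation}
Let $\mathcal{G}_k$ be the $\sigma$-algebra generated by the unordered collection $M[1],\ldots,M[k]$ (with multiplicities) and by the pairs $(M[j],U[j])$ for $k<j\leq W$. Then $\mathcal{G}_W\subseteq\cdots\subseteq\mathcal{G}_0$. By the permutation property of the canonical plan, $x[k]$ is $\mathcal{G}_k$-measurable and $X[k]$ is $\mathcal{G}_{k-1}$-measurable. Given $\mathcal{G}_k$, the matrix $M[k]$ is a uniform draw from the collection, and $U[k]$ is independent and uniform. Thus
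$$\expect{X[k]\mid\mathcal{G}_k}=x[k].$$
It follows that Lemma \ref{lem:key} applies to the reversed sequence $X[W],\ldots,X[1]$. Reversal maps blocks to blocks, so it does not change the variable $Z$ of that lemma. With $D$ as in Lemma \ref{lem:hindsight}, every block $J$ satisfies
\begin{align*}
T_J\left[V(J)-\psi(R_J/T_J)\right]&=T_J(V(J)-\psi^*)-F(X_J)\\
&\overset{(a)}{\leq}D+Z-\sum_{k\in J}F(x[k])\\
&\overset{(b)}{\leq}D+Z+\sum_{k=1}^W|V_k-\psi^*|,
\end{align*}
where (a) uses $T_J\leq|J|$ and the definitions of $D$ and $Z$; (b) uses \eqref{eq:plan-surplus}. Lemma \ref{lem:hindsight} with $N=k$, followed by \eqref{eq:subadd}, gives
$$\sum_{k=1}^W\norm{V_k-\psi^*}_{2q}\leq500\kappa\sum_{k=1}^W\left(1+\sqrt{W/k}\right)\omega(\delta_W)\leq1500\,\kappa W\omega(\delta_W).$$
The three constants add to $500+400+1500=2400$. The probability bound follows from \eqref{eq:B} and Markov's inequality applied to $S^{2q}$.
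\end{IEEEproof}

\subsection{Performance over a block of tasks}

\begin{thm}\label{thm:block}
Fix $q\geq2+\ln n$ and a positive integer $W$, and run the epoch algorithm on all tasks. Let $I$ be any i.i.d.\ block with $|I|\geq W$. Whatever happens before $I$, we have
\begin{equation}\label{eq:main}
\max\left\{\norm{G_I}_q,\ \overline{G}_I\right\}\leq10^5\kappa^2\,\omega\left(\sqrt{q/W}\right).
\end{equation}
In particular, with probability at least $1-e^{-q}$, the realized shortfall $G_I$ is at most $e$ times the right side of \eqref{eq:main}.
\end{thm}

\begin{IEEEproof}
First let $I'\subseteq I$ be a fixed block of at most $W$ tasks. The epochs cut $I'$ into a random number $K$ of nonempty pieces.

The event that an epoch starts at a given task $s\in I'$ is determined by $H[s]$, and the pairs $(M[k],U[k])$ for $k\in I'$ with $k\geq s$ are i.i.d.\ and independent of $H[s]$. Such an epoch cannot reach length $W$ before the last task of $I'$. So it can end before that task only by failing the test. Extend the remaining pairs of $I'$ to length $W$ with independent copies. Theorem \ref{thm:epoch} then shows that, given $H[s]$, the probability of another epoch starting in $I'$ is at most $4^{-2q}$. At most one piece belongs to an epoch that started before $I'$. By induction, $P[K\geq2+j]\leq4^{-2qj}$ for all $j\geq1$. Hence
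\begin{equation}\label{eq:K}
\norm{K}_{2q}\leq2+\sum_{j\geq1}P[K\geq2+j]^{1/(2q)}\leq3 .
\end{equation}

Let $D$ be the variable of Lemma \ref{lem:hindsight} for the tasks in $I'$. Extending $I'$ with independent copies shows that $\norm{D}_{2q}\leq500\kappa W\omega(\delta_W)$. Consider any piece, including one whose epoch started before $I'$. Write it as $J\cup\{k\}$, where $k$ is its last task. If $J$ is nonempty, then the epoch did not end at task $k-1$, so $J$ passed the check \eqref{eq:test}. Therefore
$$-F(X_J)=T_J(\psi^*-V(J))+T_J\left[V(J)-\psi(R_J/T_J)\right]\leq D+B .$$
The bound $-F(X_J)\leq D+B$ is trivial when $J$ is empty. For the last task, \eqref{eq:subadd} gives
$$-F(X[k])\leq\omega(1)\leq(1+1/\delta_W)\omega(\delta_W)\leq2W\omega(\delta_W).$$
Adding over the pieces with \eqref{eq:super} gives $-F(X_{I'})\leq K(D+B+2W\omega(\delta_W))$. By the Cauchy-Schwarz inequality and \eqref{eq:K},
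$$\norm{[-F(X_{I'})]^+}_q\leq3(500+10^4+2)\,\kappa W\omega(\delta_W).$$

Now let $m=|I|$, and divide $I$ into $\lceil m/W\rceil\leq2m/W$ blocks of at most $W$ tasks each. By \eqref{eq:super} and Minkowski's inequality,
$$\norm{[-F(X_I)]^+}_q\leq10^5\kappa m\,\omega(\delta_W).$$
Since $T_I\geq m/\kappa$, both bounds in \eqref{eq:main} follow from \eqref{eq:compare}. The last claim is Markov's inequality applied to $G_I^q$.
\end{IEEEproof}

\subsection{Converse bounds}

Assume $\kappa>1$ and define
$$c=\frac{\kappa-1}{96\kappa^2}.$$
Fix a positive integer $m$ and let $I=\{1,\ldots,m\}$. Fix any causal and possibly randomized algorithm. It may know $m$ and $\psi$, and it may know that $I$ is an i.i.d.\ block. It does not know $\mu$. A \emph{section} of $\psi$ is a function $f:[0,1]\rightarrow\mathbb{R}$ obtained by fixing all but one argument. To build a system with utility $f$, we let each of the other rewards equal the task duration times its fixed argument. It then suffices to describe one reward.

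\begin{lem}\label{lem:twopoint}
Let $f$ be a section of $\psi$. Suppose $0<y<y'\leq\min\{1,4y\}$ and $\sqrt{y'}-\sqrt{y}\leq1/\sqrt{m}$. Then there is a distribution $\mu$ for which $\overline{G}_I\geq c\,(f(y')-f(y))$.
\end{lem}

\begin{IEEEproof}
Let $\tau=1/\kappa$ and $\Delta=\frac18\min\{y,\sqrt{y/m}\}$. We have $y'-y\leq3y$ and $y'-y\leq3\sqrt{y/m}$, so $y'-y\leq24\Delta$. By concavity, every chord of $f$ within $[0,y]$ has slope at least $(f(y')-f(y))/(24\Delta)$.

Let each matrix have the two rows
$$(\tau,\ \tau b[k]),\qquad(1,\ \tau b[k]+(1-\tau)y/2),$$
where $b[k]$ is Bernoulli with mean $p_{\pm}=y/2\pm\Delta$ under the distribution $\mu_{\pm}$. For either row, the reward minus $y/2$ times the duration equals $\tau(b[k]-y/2)$. Let $g_{\pm}$ be the expected fraction of tasks on which the second row is used, and let $t_{\pm}=\tau+(1-\tau)g_{\pm}\leq1$. The ratio of expected reward to expected duration is then
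$$y/2\pm\tau\Delta/t_{\pm}\in[3y/8,5y/8].$$
The optimal rate is $y/2+\Delta$ under $\mu_+$ and $y/2-\tau\Delta$ under $\mu_-$. The algorithm therefore falls short of these rates by at least
\begin{equation}\label{eq:two-losses}
\tau(1-\tau)\Delta g_+\qquad\mbox{and}\qquad\tau(1-\tau)\Delta(1-g_-),
\end{equation}
respectively. The relative entropy of $\mu_+$ with respect to $\mu_-$ is at most
$$\frac{(2\Delta)^2}{p_-(1-p_-)}\leq\frac{64\Delta^2}{3y}\leq\frac{1}{3m}.$$
By Pinsker's inequality for $m$ samples, $g_--g_+\leq\sqrt{1/6}<1/2$. Hence $\max\{g_+,1-g_-\}\geq1/4$. Multiplying the larger quantity in \eqref{eq:two-losses} by the slope bound proves the result, since $c=\tau(1-\tau)/96$.
\end{IEEEproof}

\begin{thm}\label{thm:converse}
Let $\delta=1/\sqrt{m}$. For every utility and every algorithm, each of the following holds for some distribution $\mu$:
\begin{itemize}
\item[(a)] $\displaystyle\expect{G_I}\geq\frac{c}{n\kappa}\,\omega(\delta)$.
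\item[(b)] $\displaystyle\overline{G}_I\geq\frac{c}{n}\,[\omega(\delta)-\omega(\delta/2)]$.
\item[(c)] $\displaystyle\overline{G}_I\geq\frac{1}{32}\sqrt{\frac{\ln n}{m}}$, provided that $\psi(\theta)=\min_i\theta_i$, $n\geq4$, and $m\geq\ln n$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Let $\theta,\theta'$ attain the maximum in \eqref{eq:omega}. Replacing them by their entrywise minimum and maximum, we can assume $\theta\leq\theta'$.

(a) Move from $\theta$ to $\theta'$ one coordinate at a time. One of the $n$ steps yields a section $f$ and numbers $y<y'$ with $\sqrt{y'}-\sqrt{y}\leq\delta$ and $f(y')-f(y)\geq\omega(\delta)/n$. If $y'\leq4y$, apply Lemma \ref{lem:twopoint} and \eqref{eq:compare}. Otherwise $\sqrt{y'}/2\leq\delta$, so $y'\leq4/m$. In that case let each matrix have a single row, with duration $1$ and a Bernoulli reward of mean $y'/8$. With probability at least $1/2$, all $m$ rewards are zero. On that event, concavity gives
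$$G_I=f(y'/8)-f(0)\geq\frac{f(y')-f(0)}{8}\geq\frac{\omega(\delta)}{8n}.$$
This suffices because $c/\kappa\leq1/16$.

(b) Define $\theta''$ by $\sqrt{\theta_i''}=(\sqrt{\theta_i}+\sqrt{\theta_i'})/2$. Then $\theta''\leq\theta'\leq4\theta''$ and $\psi(\theta')-\psi(\theta'')\geq\omega(\delta)-\omega(\delta/2)$. If the right side is zero, there is nothing to prove. Otherwise move from $\theta''$ to $\theta'$ one coordinate at a time, and apply Lemma \ref{lem:twopoint} to the step with the largest increase.

(c) Let $\Delta=\frac14\sqrt{(\ln n)/m}\leq1/4$. Let each matrix have $n$ rows, where row $j$ is $(1,(b[k]+\Delta e_j)/2)$ and $b[k]\in\{0,1\}^n$ has independent entries. Under $\mu_0$ all entries have mean $1/2$. Under $\mu_i$ the mean of entry $i$ is lowered to $1/2-\Delta$. Always choosing row $i$ shows that $\psi^*\geq1/4$ under $\mu_i$.

Pick $i$ such that, under $\mu_0$, the algorithm uses row $i$ on a uniformly random task of $I$ with probability at most $1/n$. Let $g$ be the probability of the same event under $\mu_i$. The relative entropy of $\mu_i$ with respect to $\mu_0$ is at most $4\Delta^2$. The data processing inequality gives
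$$g\ln n-\ln2\leq4m\Delta^2=(\ln n)/4,$$
so $g\leq3/4$. Under $\mu_i$, the expected reward $i$ per unit time is $1/4-\Delta(1-g)/2\leq1/4-\Delta/8$.
\end{IEEEproof}

Take $W=m$ and $q=2+\ln n$ in Theorem \ref{thm:block}, and note that $\omega(\sqrt{q/m})\leq(1+\sqrt{q})\,\omega(1/\sqrt{m})$. Thus Theorem \ref{thm:block} and part (a) match for every utility and every $m$, up to a factor that depends only on $n$ and $\kappa$. Since the converse allows a known starting task, an unknown change point costs at most this factor.

\subsection{Adaptation times}

\begin{cor}\label{cor}
Fix $\kappa>1$. For every utility and every $\nu\in(0,1]$,
$$m^*(\epsilon)=O(\epsilon^{-2/\nu})\mbox{ as }\epsilon\rightarrow0\quad\mbox{if and only if}\quad\omega(\delta)=O(\delta^{\nu})\mbox{ as }\delta\rightarrow0 .$$
Further, the values of $m^*(\epsilon)$ in Table \ref{table} hold. The implied constants do not depend on $\beta$ in the third row or on $n$ in the fourth.
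\end{cor}

\begin{IEEEproof}
Sufficiency follows from Theorem \ref{thm:block} with $q=2+\ln n$. For necessity, suppose $m^*(\epsilon)=O(\epsilon^{-2/\nu})$. For $m=4^j$ with $j$ large, some algorithm then has $\overline{G}_I=O(2^{-j\nu})$ uniformly over $\mu$. Theorem \ref{thm:converse}(b) gives $\omega(2^{-j})-\omega(2^{-j-1})=O(2^{-j\nu})$. Continuity of $\psi$ implies $\omega(\delta)\rightarrow0$ as $\delta\rightarrow0$, so summing these differences gives $\omega(2^{-j})=O(2^{-j\nu})$. Monotonicity of $\omega$ extends this to all small $\delta$.

In the table, the upper bounds follow from Theorem \ref{thm:block} and the estimates of $\omega$ below.
\begin{enumerate}
\item For $\alpha\leq1/2$ we have $\omega(\delta)\leq2n\delta$. For $m\geq4$, Lemma \ref{lem:twopoint} with $y=1/4$ and $\sqrt{y'}=1/2+1/\sqrt{m}$ gives $\overline{G}_I\geq c/\sqrt{m}$.
\item For $1/2<\alpha<1$ and $\delta\leq1$ we have $\omega(\delta)=n\delta^{2(1-\alpha)}/(1-\alpha)$. Theorem \ref{thm:converse}(b) gives $\overline{G}_I=\Omega(m^{-(1-\alpha)})$.
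\item The derivative of $\ln(1+\beta s^2)$ with respect to $s$ is at most $\sqrt{\beta}$, and it is at least $0.8\sqrt{\beta}$ when $1\leq s\sqrt{\beta}\leq2$. Hence $\omega(\delta)\leq n\sqrt{\beta}\,\delta$. For $m\geq\beta$, Lemma \ref{lem:twopoint} with $y=1/\beta$ and $\sqrt{y'}=\sqrt{y}+1/\sqrt{m}$ gives $\overline{G}_I\geq0.8c\sqrt{\beta/m}$. Taking $m=\max\{m^*(\epsilon),\lceil\beta\rceil\}$ gives $m^*(\epsilon)\geq0.64c^2\beta/\epsilon^2$ whenever $\epsilon\leq c/2$.
\item For the minimum we have $\omega(\delta)\leq2\delta$. Theorem \ref{thm:converse}(c) with $m=\max\{m^*(\epsilon),\lceil\ln n\rceil\}$ gives $m^*(\epsilon)\geq(\ln n)/(32\epsilon)^2$ whenever $\epsilon\leq1/64$.
\end{enumerate}
\end{IEEEproof}

The proof of Lemma \ref{lem:twopoint} evaluates $f$ only on $[3y/8,y']$, so it also applies to $f(\theta)=\ln\theta$. Taking $y=1/(4m)$ and $y'=1/m$ gives $\overline{G}_I\geq c\ln4$ for every $m$. Thus exact proportional fairness, which is the case $\alpha=1$, has no finite adaptation time for small $\epsilon$ unless the distribution is restricted.

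\section{Conclusion}

The speed at which a renewal system can adapt is governed by the continuity of its utility in the square roots of the rates. One algorithm, which re-solves the current epoch and restarts when it falls behind the hindsight optimum, attains the optimal order of expected shortfall for every utility. It extends the $O(1/\epsilon^2)$ adaptation time of \cite{neely-utility} to exactly the class of utilities for which that time is possible. It also controls the realized utility with high probability and has the optimal logarithmic dependence on the number of rewards for max-min fairness.

Three questions remain. We do not claim that the factor $\kappa^2$ is optimal. For the ratio-of-expectations gap $\overline{G}_I$, our bounds characterize all polynomial adaptation times, but they need not match when $\omega$ decays more slowly than every power of $\delta$. Finally, it is open whether the same guarantees can be achieved with the small memory and per-task work of a virtual queue algorithm.

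\end{document}
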